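# THE COST OF IMPROVING THE TRACE CONDITION FOR PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson showed that pattern search along an orthonormal basis and its negatives yields limit points with nonnegative curvature along the basis, and hence a Hessian with nonnegative trace. We study what it costs to guarantee more than the trace condition. Consider unconstrained minimization in $\mathbb R^n$ with initial gap $B$ and a Hessian that is bounded by $L$ and $M$-Lipschitz. Let $\delta\le L$ be a curvature tolerance, and put $Q=BM^2/\delta^3$. A random two-point poll visits an approximately stationary point with mean Hessian eigenvalue at least $-\delta$, within a bound on expected cost that does not involve $M$. In contrast, fix $\eta\in(0,\frac12]$ and suppose that $Q$, $n/\log^2Q$ and $L/(\delta\log^6Q)$ are sufficiently large. Then every randomized algorithm, even with derivatives of all orders, needs $Q^{1-\eta}/n$ evaluations in the worst case to achieve any one of the following to tolerance $\delta$: nonnegative curvature along a given orthonormal basis, a trace that stays nonnegative when the positive eigenvalues are multiplied by $1-\eta$, or a fraction $\eta$ of nonnegative eigenvalues. Pattern search achieves the first in $O(nQ)$ evaluations, so under these hypotheses its exponent is optimal in polylogarithmic dimension.

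**Key words.** nonlinear programming, pattern search algorithm, derivative-free optimization, second order optimality conditions, evaluation complexity, lower bounds

## 1. Introduction

We are concerned with the curvature guarantees that an algorithm can provide for the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and bounded below.

Torczon [16] established first-order convergence of generalized pattern search (GPS). Abramson [1] found that GPS also has second order properties. If it polls along an orthonormal basis $V$ and its negatives, then limits of refining subsequences satisfy the *pseudo-second order condition* $v^T\nabla^2f\,v\ge0$ for $v\in V$. It follows that the eigenvalues of the Hessian have a nonnegative sum, which we call the *trace condition*. Abramson and Audet [2] and Abramson, Frimannslund and Steihaug [3] obtain the classical second order condition by using richer sets of directions.

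Gratton, Royer and Vicente [12] make such results quantitative for a Lipschitz continuous Hessian. Their cost grows as $\delta^{-3}$ in the curvature tolerance $\delta$, as does that of cubic regularization [15]. Cartis, Gould and Toint [9] show that this order is sharp for cubic regularization and trust-region methods. Arjevani *et al.* [4] prove a lower bound of this order for all zero-respecting methods, and Chen *et al.* [10] extend it to arbitrary randomized methods. These two general bounds concern the classical condition, in a dimension that is polynomial in $1/\delta$. They leave open whether weaker conditions are cheaper. They also do not match the cost of pattern search, which carries a factor of the dimension.

The aim of this paper is to show that there is a jump in cost immediately beyond the trace condition. The trace condition can be met at a cost of order $\delta^{-1}$, regardless of the Lipschitz constant of the Hessian. The cost rises to $\delta^{-3+o(1)}$, the exponent of the classical condition, if we ask for any one of the following:

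- the pseudo-second order condition itself;
- the trace condition with the positive eigenvalues discounted by one percent;
- a Hessian with just one percent of its eigenvalues at least $-\delta$.

These orders are for fixed problem constants and, for instance, dimension $\lceil\log^3(1/\delta)\rceil$. The general hypotheses appear in Section 5. Compared with [4, 10], we lose an arbitrarily small amount in the exponent, but we treat much weaker conditions and need only dimension of order $\log^2(1/\delta)$.

Our proof uses a chain of hidden vectors that are revealed one per evaluation, as in Carmon *et al.* [8] and Woodworth and Srebro [18]. To fit a long chain into few dimensions, we reuse coordinates recursively. This idea goes back to Bennett [5] and is used for local search by Hubáček and Yogev [14]. Low-dimensional lower bounds for *first-order* stationarity appear in [7, 17] and in the recent preprints [19, 20], the second of which also uses a recursive path. Those bounds rest on a small gradient tolerance, whereas ours impose no requirement on the gradient. Guan and So [13] prove hardness results for deterministic methods without a Lipschitz Hessian. We do not consider constraints here.

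Section 2 defines the algorithms and conditions, and Section 3 reviews known guarantees. Section 4 gives the upper bound for the trace condition. Section 5 contains the lower bounds, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and multilinear forms, and $\|\cdot\|_*$ for the sum of the singular values. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_n$, and $\Sigma^\pm=\sum_i\max\{\pm\lambda_i,0\}$. Logarithms are natural.

## 2. Algorithms and Curvature Conditions

We use the following assumptions, in which $B$, $L$ and $M$ are positive and known to the algorithm.

**A1:** $f(0)-\inf f\le B$.

**A2:** $\|\nabla^2f(x)\|\le L$ for all $x$.

**A3:** $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$.

At iteration $k$, GPS with poll directions $V\cup-V$ may first evaluate finitely many mesh points in a SEARCH step. It then tries the points $x_k\pm\Delta_kv$, $v\in V$, in a POLL step. If it finds a lower value, it moves there. Otherwise it reduces the mesh size $\Delta_k$. Polling is *complete* if all $2n$ points are evaluated and the best one is used. Our lower bounds cover every SEARCH strategy, because they apply to the following much larger class.

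**DEFINITION 2.1.** *An algorithm produces trial points $y_1,y_2,\dots$ in $\mathbb R^n$. Each is a measurable function of a random seed, independent of $f$, and of the values and all existing derivatives of $f$ at the earlier trial points. Each trial point, including any point returned as output, counts as one evaluation.*

We measure cost by the number of evaluations until some trial point satisfies the desired condition.

**DEFINITION 2.2.** *Fix $\delta>0$, $\eta\in(0,\frac12]$ and an orthonormal basis $V$. We consider the following conditions on $H=\nabla^2f(x)$.*

| Label | Name | Requirement |
|---|---|---|
| (TR) | trace | $\Sigma^-\le\Sigma^++n\delta$, that is, $\operatorname{tr}H\ge-n\delta$ |
| (PS) | pseudo-second order | $v^THv\ge-\delta$ for all $v\in V$ |
| (TR$_\eta$) | discounted trace | $\Sigma^-\le(1-\eta)\Sigma^++n\delta$ |
| (IN$_\eta$) | index | at least $\eta n$ eigenvalues are $\ge-\delta$ |
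| (SO) | classical second order | $\lambda_1\ge-\delta$ |

Condition (SO) implies all the others, and each of (PS) and (TR$_\eta$) implies (TR). Throughout the paper,

$$Q=BM^2/\delta^3.\tag{2.1}$$

## 3. Existing Results

A refining subsequence is a subsequence of unsuccessful GPS iterates along which the mesh size tends to zero. Our starting point is [1, Theorem 5.9].

**THEOREM 3.1.** *Suppose that $f$ is twice continuously differentiable and the GPS iterates are bounded. Let $\hat x$ be the limit of a refining subsequence in which the poll directions contain $V\cup-V$ infinitely often. Then* (PS) *and* (TR) *hold at $\hat x$ with $\delta=0$.*

The next result is a simple form of the bounds in [12, 15]. We include its proof to fix the dependence on $n$.

**PROPOSITION 3.2.** *Assume* A1 *and* A3. *Run GPS from $x_0=0$ with $\Delta_0=\delta/M$, complete polling along $V\cup-V$, no* SEARCH *step and no mesh coarsening. Then* (PS) *is met within $1+6nQ$ evaluations. An algorithm that uses Hessians can meet* (SO) *within $1+6Q$ evaluations.*

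*Proof.* If $v$ is a unit vector with $v^T\nabla^2f(x)v<-\delta$, then

$$\min_\pm f(x\pm\Delta_0v)\le f(x)-\frac{\delta\Delta_0^2}2+\frac{M\Delta_0^3}6=f(x)-\frac{\delta^3}{3M^2}.$$

Thus, as long as (PS) fails at the iterate, the poll succeeds with this decrease and the mesh size is retained. By A1, this happens at most $3Q$ times. For (SO), poll instead along a unit eigenvector for $\lambda_1$ and its negative. ■

## 4. Random Polling and the Trace Condition

Proposition 3.2 needs steps so short that the Hessian hardly changes along them. The trace condition does not, because the average of $f$ over a sphere is determined by the value at the center and the Laplacian inside.

Given $\epsilon>0$, set $x_0=0$ and $\Delta=\epsilon/(4L\sqrt n)$. At iteration $k$, draw $u_k$ uniformly from the unit sphere and, independently, $s_k$ uniformly from $[0,\Delta]$. Evaluate $f(x_k\pm s_ku_k)$ and let $x_{k+1}$ be the better of these two points, even if it is worse than $x_k$.

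Opposite random poll directions are analyzed for first-order stationarity in [6, 11]. The curvature estimate below is a discrete counterpart of the familiar energy identity for Langevin diffusion.

**THEOREM 4.1.** *Assume* A1, A2 *and $\delta\le L$. The expected number of evaluations until this method tries a point satisfying both $\|\nabla f\|\le\epsilon$ and* (TR) *is at most*

$$\frac{12L}\delta\left(1+\frac{16nLB}{\epsilon^2}\right).$$

*Proof.* Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Let $h_k$ be the conditional probability that iteration $k$ tries a point of the required kind. We claim that

$$\mathbb E_kf(x_{k+1})-f(x_k)\le-\frac{\delta\Delta^2}6+L\Delta^2h_k.\tag{4.1}$$

Suppose first that $\|\nabla f(x_k)\|>\epsilon/2$. A coordinate of $u_k$ has second moment $1/n$ and fourth moment at most $3/n^2$. By Hölder's inequality, its mean absolute value is at least $1/(2\sqrt n)$. Since

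$$f(x_{k+1})-f(x_k)\le-s_k|u_k^T\nabla f(x_k)|+Ls_k^2/2,$$

the left side of (4.1) is at most $-\Delta\epsilon/(8\sqrt n)+L\Delta^2/6=-L\Delta^2/3$. This gives (4.1).

Now suppose that $\|\nabla f(x_k)\|\le\epsilon/2$, so that $\|\nabla f\|\le\epsilon$ within distance $\Delta$ of $x_k$. Let $\chi(r)$ be the conditional probability that $x_k+ru_k$ satisfies (TR). Then

$$\int_0^\Delta\chi(r)\,dr\le\Delta h_k,\qquad\mathbb E_k\operatorname{tr}\nabla^2f(x_k+ru_k)\le n\bigl(-\delta+2L\chi(r)\bigr).$$

Put $\mu(s)=\mathbb E_kf(x_k+su_k)$. The divergence theorem gives

$$\mu'(t)=\int_0^t(r/t)^{n-1}\,\mathbb E_k\operatorname{tr}\nabla^2f(x_k+ru_k)\,dr.$$

For $0<r\le t\le s$ we have $r/t\le(s+r-t)/s$, and hence $n\int_r^s(r/t)^{n-1}dt\le s$. Integrating $\mu'$ therefore yields

$$\mu(s)-\mu(0)\le-\delta s^2/2+2Ls\Delta h_k\qquad(0\le s\le\Delta).$$

The smaller of the two poll values is at most their mean, so averaging over $s$ proves (4.1).

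Let $\tau$ count the iterations up to and including the first that tries a required point. Then $\mathbb E\sum_{k<\tau}h_k\le1$. For any positive integer $\ell$, summing (4.1) over $k<\min\{\tau,\ell\}$ gives

$$-B\le-\frac{\delta\Delta^2}6\,\mathbb E\min\{\tau,\ell\}+L\Delta^2.$$

Thus $\mathbb E\tau\le6(L+B/\Delta^2)/\delta$. Each iteration uses two evaluations. ■

Assumption A3 was not used. When it does hold, central differences give the gradient and trace at a trial point to any prescribed accuracy with $2n$ more evaluations. Running the method with halved tolerances then allows it to recognize a suitable point and stop.

## 5. Lower Bound Theorems

The lower bounds require one more assumption, in which $C_0$ is a sufficiently large constant depending on $\eta$.

**A4:** $Q\ge C_0$, $\ n\ge C_0\log^2Q$, and $L\ge C_0\,\delta\log^6Q$.

We first build a family of functions common to all the proofs. Each node of a tree holds a hidden random vector and assigns to $x$ a *score*, which is negative unless $x$ is correlated with that vector. The objective rewards a negative score for increasing, and thereby reveals the vector, only after the scores of all the node's children have been raised. Once the node's own score has been raised, its descendants are no longer consulted. Their coordinates can then be reused.

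Fix $R\ge1$ and integers $T\ge2$ and $J\ge1$. Put $\Lambda=2R+7$ and $K=R+3+5\Lambda$. Consider the words $w$ of length $|w|\le J$ in the letters $1,\dots,T$. When $|w|<J$, the children of $w$ are $w1,\dots,wT$. Set

$$A_w=(KT)^{J-|w|}.$$

The nonempty words are called *nodes*, and there are $N=T+\dots+T^J$ of them. List them as $\nu_1,\dots,\nu_N$ so that each node follows its descendants, and the subtree of $wk$ precedes that of $wl$ when $k<l$. The last node $\nu_N$ is the one-letter word $T$.

Choose $S\in C^\infty(\mathbb R)$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. Let $\Gamma(t)=\int_0^tS(s)S(5-s)\,ds$. Then $\Gamma$ is nondecreasing with values in $[0,5]$. It vanishes for $t\le0$, has slope one on $[1,4]$, and is constant for $t\ge5$.

Attach a real variable $p_\nu$ to each node, and write $\partial_\nu=\partial/\partial p_\nu$. For $|w|=J$, set $U_w=0$ and $G_w=1$. For $|w|<J$, define

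$$\rho_{wk}=\prod_{l<k}S(p_{wl}-3),\qquad\pi_{wk}=\rho_{wk}\bigl(1-S(p_{wk}-1)\bigr),\qquad G_w=\prod_{l=1}^TS(p_{wl}-3),$$

$$U_w=\sum_{k=1}^T\pi_{wk}\bigl[U_{wk}+A_{wk}G_{wk}(p_{wk}+R)\bigr]+\Lambda\sum_{k=1}^TA_{wk}\,\rho_{wk}\,\Gamma(p_{wk}).\tag{5.1}$$

Both $U_w$ and $G_w$ involve only proper descendants of $w$. Let $U=U_\emptyset$.

**LEMMA 5.1.** *The smooth function $U$ has the following properties at points $p$ whose coordinates are all at least $-R$.*

1. *$0\le U\le(KT)^J$.*
2. *$\partial_\nu U\ge0$ for every node $\nu$, with equality if $p_\nu\ge5$.*
3. *If $p_{\nu_N}<0$, then $\partial_\nu U\ge A_\nu$ for some node $\nu$.*
4. *Near $p$, the function $U$ depends only on a set $\mathcal A(p)$ of $JT$ nodes, which consists of $T$ siblings of each length $1,\dots,J$.*
5. *Every partial derivative of $U$ of order one, two or three has absolute value at most $C\min A_\nu$. The minimum is over the variables of differentiation, and $C$ depends only on $R$ and $T$.*
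6. *For each $r$, on the set where $p_{\nu_s}<0$ for all $s\ge r$, the function $U$ does not depend on the variables $p_{\nu_s}$ with $s>r$.*

*Proof.* The support of $\pi_{wk}$ lies in $\{p_{wk}\le2\}$, while for $l>k$ that of $\pi_{wl}$ lies in $\{p_{wk}\ge3\}$. Thus $\pi_{w1},\dots,\pi_{wT}$ have disjoint closed supports.

*Part 1.* We show that $0\le U_w\le A_w$ by induction from the leaves. The $k$th bracket in (5.1) is nonnegative, and it is at most $(R+3)A_{wk}$ when $p_{wk}\le2$. Hence $0\le U_w\le(R+3+5\Lambda T)A_{w1}\le A_w$.

*Part 2.* Differentiate (5.1) with respect to $p_{wk}$. The terms with index $l\ne k$ make nonnegative contributions. The only negative contribution comes from the factor $1-S(p_{wk}-1)$, and its size is at most $(R+3)A_{wk}\rho_{wk}S'(p_{wk}-1)$. Since $S'(t-1)\le2\Gamma'(t)$ and $\Lambda-2(R+3)=1$, we obtain

$$\partial_{wk}U_w\ge A_{wk}\bigl(\pi_{wk}G_{wk}+\rho_{wk}\Gamma'(p_{wk})\bigr).\tag{5.2}$$

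If $\nu$ is a proper descendant of $wk$, then $\partial_\nu G_{wk}\ge0$, so

$$\partial_\nu U_w\ge\pi_{wk}\,\partial_\nu U_{wk}.\tag{5.3}$$

Nonnegativity follows by induction. On $\{p_\nu\ge5\}$, we have $\pi_\nu=0$, and both $S(p_\nu-3)$ and $\Gamma(p_\nu)$ are constant. Therefore $\partial_\nu U=0$ there.

*Part 3.* We prove by induction that $G_w<1$ implies $\partial_\nu U_w\ge A_\nu$ for some proper descendant $\nu$ of $w$. This is vacuous at the leaves. Otherwise, let $k$ be the first index with $p_{wk}<4$, so that $\rho_{wk}=1$. If $p_{wk}\ge1$, then (5.2) gives the claim with $\nu=wk$. If $p_{wk}<1$, then $\pi_{wk}=1$. In that case, either $G_{wk}=1$ and (5.2) applies again, or $G_{wk}<1$ and the claim follows from the induction hypothesis and (5.3). Finally, $p_{\nu_N}<0$ gives $G_\emptyset=0$.

*Parts 4 and 5.* Because the supports are disjoint, there is a path $\emptyset=w_0,w_1,\dots,w_J$ down the tree such that $\pi_\nu$ vanishes near $p$ for every child $\nu\ne w_d$ of $w_{d-1}$. Expanding (5.1) near $p$ gives

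$$U=\sum_{d=1}^JA_{w_d}\,\pi_{w_1}\cdots\pi_{w_{d-1}}\,e_d,\qquad e_d=\pi_{w_d}G_{w_d}(p_{w_d}+R)+\Lambda\sum_{\nu\text{ child of }w_{d-1}}\rho_\nu\Gamma(p_\nu).$$

Only children of $w_0,\dots,w_{J-1}$ occur, which proves part 4.

The factors $\pi_{w_i}$ lie in $[0,1]$ and involve disjoint sets of variables. They and $e_d$ are bounded, together with their derivatives up to order three, in terms of $R$ and $T$. By the product rule, a partial derivative of order at most three of the $d$th summand has at most eight terms, each with at most three differentiated factors. It is therefore bounded by $C'A_{w_d}$, with $C'$ independent of $J$.

The $d$th summand involves only nodes of length at most $d+1$. If $\nu$ is a longest node among the variables of differentiation, only summands with $d\ge|\nu|-1$ contribute. The corresponding $A_{w_d}$ sum to at most $2KTA_\nu$, which proves part 5.

*Part 6.* We show that, on the stated set, every proper ancestor $w$ of $\nu_r$ has $G_w=0$ and has $U_w$ independent of the nodes listed after $\nu_r$. We argue upward from $\nu_r$. Let $wk$ be the child that is $\nu_r$ or an ancestor of it. Then $p_{wk}<0$, and so

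$$G_w=0,\qquad\Gamma(p_{wk})=0,\qquad\pi_{wk}=\rho_{wk},\qquad\pi_{wl}=\rho_{wl}=0\quad(l>k).$$

The factor $\rho_{wk}$ and the terms with $l<k$ involve only nodes listed before $\nu_r$. It remains to consider the $k$th bracket in (5.1). If $wk=\nu_r$, it involves only $\nu_r$ and its descendants. Otherwise, the induction hypothesis shows that it equals $U_{wk}$ and has the required independence. ■

We now make the scores functions of $x$. Let $g$ be smooth and $2\pi$-periodic, with

$$g\ge-R,\qquad|g^{(r)}|\le\gamma^r\quad(r=1,2,3).$$

Give each node a set $I_\nu\subseteq\{1,\dots,n\}$ of $m$ coordinates. These sets may overlap. Draw independent phases $t_{\nu i}$ uniformly from $[0,2\pi]$, and define

$$\theta_{\nu i}(x)=A_\nu^{-1/2}x_i+t_{\nu i},\qquad p_\nu(x)=\frac1m\sum_{i\in I_\nu}g(\theta_{\nu i}(x)),\qquad F(x)=-m\,U(p(x)).\tag{5.4}$$

Put $a_\nu(x)=\partial_\nu U(p(x))/A_\nu$. By Lemma 5.1,

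$$a_\nu(x)\ge0,\quad\text{and}\quad a_\nu(x)>0\ \text{ implies }\ \nu\in\mathcal A(p(x))\ \text{ and }\ p_\nu(x)<5.\tag{5.5}$$

Call $x$ *unfinished* if $a_\nu(x)\ge1$ for some $\nu$. Let $q$ be the probability that the average of $g$ at $m$ independent uniform phases is nonnegative.

**LEMMA 5.2.** *There is a constant $C_1$, depending only on $R$ and $T$, such that the following hold.*

1. *At every $x$, $\nabla^2F=D+Z$, where $Z$ is symmetric with $\operatorname{rank}Z\le JT$ and $\|Z\|_*\le C_1J\gamma^2$, and $D$ is diagonal with*
$$D_{ii}=-\sum_{\nu:\ i\in I_\nu}a_\nu\,g''(\theta_{\nu i}).$$
2. *$\sup F-\inf F\le n(KT)^J$, $\ \|\nabla^2F\|\le C_1J\gamma^2$, and $\|\nabla^3F\|\le C_1J^3\gamma^3$.*
3. *For any algorithm applied to $F$, the first $N$ trial points are all unfinished with probability at least $1-N^2q$.*

*Proof.* Since each score is a sum of functions of single coordinates,

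$$\|\nabla p_\nu\|\le\gamma(mA_\nu)^{-1/2},\qquad\|\nabla^rp_\nu\|\le\gamma^rm^{-1}A_\nu^{-r/2}\quad(r=2,3).\tag{5.6}$$

The chain rule gives the stated $D$, together with

$$Z=-m\sum_{\nu,\nu'\in\mathcal A}(\partial_\nu\partial_{\nu'}U)\,\nabla p_\nu\nabla p_{\nu'}^T.$$

Its rank is at most $|\mathcal A|=JT$. By Lemma 5.1(5) and (5.6),

$$\|Z\|_*\le C\gamma^2\sum_{\nu,\nu'\in\mathcal A}\frac{\min\{A_\nu,A_{\nu'}\}}{\sqrt{A_\nu A_{\nu'}}}=C\gamma^2T^2\sum_{d,d'=1}^J(KT)^{-|d-d'|/2}\le3CT^2J\gamma^2.$$

This proves part 1. Since $a_\nu\le C$, we also have $\|D\|\le CJT\gamma^2$, which gives the Hessian bound. The bound on $\sup F-\inf F$ follows from Lemma 5.1(1) and $m\le n$.

The chain rule expresses $\nabla^3F$ as a sum of at most $5(JT)^3$ terms. Each is $-m$ times a partial derivative of $U$ times a product of derivatives of scores of total order three. Let $A\ge1$ be the smallest $A_\nu$ occurring in a given term. The derivative of $U$ is bounded by $CA$, and by (5.6) the product is bounded by $\gamma^3m^{-1}A^{-3/2}$. Each term therefore has norm at most $C\gamma^3$, which completes part 2.

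For part 3, let $F_r$ be obtained from $F$ by replacing $p_{\nu_s}(x)$ with the constant $-1$ for every $s>r$. Consider a modified run in which the $r$th trial point $y_r$ is answered using $F_r$. Then $y_r$ depends only on the seed and the phases of $\nu_1,\dots,\nu_{r-1}$. For $s\ge r$, it follows that $p_{\nu_s}(y_r)\ge0$ has probability $q$. Hence, with probability at least $1-N^2q$,

$$p_{\nu_s}(y_r)<0\qquad\text{for all }1\le r\le s\le N.$$

On this event, continuity and Lemma 5.1(6) show that $F=F_r$ in a neighborhood of $y_r$. By induction on $r$, the modified run is then the true run. Moreover, $p_{\nu_N}(y_r)<0$ for every $r\le N$, so each $y_r$ is unfinished by Lemma 5.1(3). ■

It remains to choose the size of the tree and to rescale. In both applications, $R$ depends only on $\eta$. We may assume $n\le Q^{1-\eta}$, since otherwise the theorems below are vacuous. Choose $T\ge2$, depending only on $\eta$, and then the largest integer $J$, such that

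$$T\ge(KT)^{1-\eta/4},\qquad n(KT)^J\le Q^{1-\eta/4}.\tag{5.7}$$

Such a $T$ exists because $K$ does not depend on $T$.

**LEMMA 5.3.** *Let* A4 *hold with $C_0$ sufficiently large in terms of $\eta$. Then*

$$1\le J\le\log Q,\qquad Q^{1-\eta}/n\le N\le Q.$$

*Suppose also that $0<\kappa\le C_2J$ and $0<\gamma\le C_2J^2$, where $C_2$ depends only on $\eta$. Then there is $\beta>0$, independent of the phases, such that*

$$f(x)=\kappa\delta\beta^{-2}F(\beta x)\tag{5.8}$$

*satisfies* A1–A3. *If in addition $q\le Q^{-3}$, then for any algorithm applied to $f$, with probability at least $0.99$, the point $\beta y_r$ is unfinished for every $r\le Q^{1-\eta}/n$.*

*Proof.* Since $Q^{1-\eta/4}/n\ge Q^{3\eta/4}$, we have $J\ge1$ for large $Q$. Also $N\le2T^J\le(KT)^J\le Q$, which gives $J\le\log Q$. By (5.7) and the maximality of $J$,

$$N\ge T^J\ge(KT)^JQ^{-\eta/4}\ge\frac{Q^{1-\eta/2}}{nKT}\ge\frac{Q^{1-\eta}}n.$$

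Take $\beta=M/(C_1\kappa\delta J^3\gamma^3)$. Lemma 5.2(2) then gives A3. It also gives $\|\nabla^2f\|\le C_1C_2^3\,\delta J^6\le L$, and

$$\sup f-\inf f\le\kappa\delta\beta^{-2}Q^{1-\eta/4}=B\,C_1^2\kappa^3J^6\gamma^6Q^{-\eta/4}\le B$$

for large $Q$. Finally, an algorithm for $f$ becomes an algorithm for $F$ after rescaling, so Lemma 5.2(3) applies with $N^2q\le1/Q\le0.01$. ■

### 5.1. Results for the Pseudo-Second Order and Discounted Trace Conditions

For the first theorem we use a slightly distorted cosine. Its second derivative is close to its own negative, so the score controls the trace on each block of coordinates.

**THEOREM 5.4.** *For every $\eta\in(0,\frac12]$ there is a constant $C_0$ with the following property. Under* A4, *for every orthonormal basis $V$, there is a random $C^\infty$ function satisfying* A1–A3 *on which any algorithm, with probability at least $0.99$, violates both* (PS) *and* (TR$_\eta$) *at each of its first $\lfloor Q^{1-\eta}/n\rfloor$ trial points.*

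*Proof.* After a rotation, $V$ is the coordinate basis. Let $\psi(t)=\min\{t,(1-\eta)t\}$. This function is increasing, concave, positively homogeneous and $1$-Lipschitz. Condition (TR$_\eta$) says that $\sum_i\psi(\lambda_i)\ge-n\delta$.

As in the proof of [1, Theorem 5.7], the diagonal of a symmetric matrix $H$ is the image of its eigenvalues under a doubly stochastic matrix. Concavity therefore gives $\sum_i\psi(\lambda_i)\le\sum_i\psi(H_{ii})$. Consequently, both (PS) and (TR$_\eta$) fail whenever

$$\sum_i\psi(H_{ii})<-n\delta.\tag{5.9}$$

Put $c=\eta/16$ and $h(\theta)=\cos\theta-c\cos2\theta$. With $z=\cos\theta$, we have

$$\begin{aligned}h''+(1-\tfrac\eta2)h&=-\tfrac\eta2z+c\,(3+\tfrac\eta2)(2z^2-1),\\(1-\eta)h''+(1-\tfrac\eta2)h&=\tfrac\eta2z+c\,(3-\tfrac{7\eta}2)(2z^2-1).\end{aligned}$$

Both $3+\eta/2$ and $3-7\eta/2$ lie in $[1,4]$. Using the first identity for $z\ge0$ and the second for $z<0$, we obtain

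$$\psi(h'')+(1-\tfrac\eta2)h\le-\tfrac\eta2|z|+8cz^2-c\le-c.\tag{5.10}$$

Take $g=-1-12h/c$ and $R=1+24/c$. Then $|g|\le R$, the mean of $g$ is $-1$, and $\gamma$ can be chosen to depend only on $\eta$. If $p_\nu(x)<5$, then the average of $h(\theta_{\nu i})$ over $I_\nu$ exceeds $-c/2$. By (5.10), the average of $\psi(h''(\theta_{\nu i}))$ is then at most $-c/2$. Thus

$$p_\nu(x)<5\quad\Longrightarrow\quad\sum_{i\in I_\nu}\psi\bigl(-g''(\theta_{\nu i})\bigr)\le-6m.\tag{5.11}$$

Let $m=\lfloor n/(JT)\rfloor$. Choose $JT$ disjoint blocks of $m$ coordinates, and assign to each node the block determined by its length and its last letter. By A4 and $J\le\log Q$,

$$m\ge\frac n{2JT}\ge\frac{C_0\log Q}{2T}.$$

For large $C_0$, it follows that $C_1J\gamma^2\le3m$. Hoeffding's inequality also gives $q\le\exp(-m/(2R^2))\le Q^{-3}$.

Let $x$ be unfinished. Distinct nodes of $\mathcal A(p(x))$ have disjoint blocks, so (5.5) and (5.11) give

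$$\sum_i\psi(D_{ii})\le-6m\sum_\nu a_\nu\le-6m.$$

Since $\sum_i|Z_{ii}|\le\|Z\|_*\le3m$, we conclude that

$$\sum_i\psi\bigl((\nabla^2F(x))_{ii}\bigr)\le-3m<-\frac n{JT}.$$

Apply Lemma 5.3 with $\kappa=JT$. Because $\nabla^2f(y)=\kappa\delta\,\nabla^2F(\beta y)$, inequality (5.9) holds at every $y$ for which $\beta y$ is unfinished. ■

Averaging over the phases shows that each algorithm also fails with probability at least $0.99$ on some fixed function.

The next corollary treats weighted traces that favor the smaller eigenvalues by a fixed margin. One example is the trace with the largest one percent of the eigenvalues omitted.

**COROLLARY 5.5.** *Let $\eta,\sigma\in(0,\frac12]$. Let $1\ge\omega_1\ge\dots\ge\omega_n\ge0$ satisfy $\omega_k-\omega_{n+1-k}\ge\sigma$ for some $k\ge\sigma n$. If* A4 *holds with $C_0$ sufficiently large in terms of $\eta$ and $\sigma$, then the lower bound of Theorem 5.4 holds for the condition $\sum_i\omega_i\lambda_i\ge-n\delta$.*

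*Proof.* We show that this condition implies

$$\Sigma^-\le(1-\sigma^3)\Sigma^++n\delta/\sigma^3.\tag{5.12}$$

We may assume that $\Sigma^->0$. Choose an index $i$ with probability $\max\{-\lambda_i,0\}/\Sigma^-$. Independently choose $j$ with probability $\max\{\lambda_j,0\}/\Sigma^+$, taking $j=n$ if $\Sigma^+=0$. Then $i\le j$. Since the eigenvalues are ordered, each of the events $i\le k$ and $j\ge n+1-k$ has probability at least $k/n\ge\sigma$. Hence $\mathbb E\omega_i-\mathbb E\omega_j\ge\sigma^3$.

The condition reads $(\mathbb E\omega_i)\Sigma^-\le(\mathbb E\omega_j)\Sigma^++n\delta$. Dividing by $\mathbb E\omega_i\in[\sigma^3,1]$ gives (5.12). Now apply Theorem 5.4 with tolerance $\delta/\sigma^3$ and parameter $\min\{\eta/2,\sigma^3\}$. This replaces $Q$ by $\sigma^9Q$, and $(\sigma^9Q)^{1-\eta/2}\ge Q^{1-\eta}$ for large $Q$. ■

### 5.2. Results for the Index Condition

To make most eigenvalues negative, we let all nodes share all coordinates. The function $g$ will be strictly convex outside a tall narrow peak. A bounded score then allows only a few coordinates to lie on the peak.

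**THEOREM 5.6.** *For every $\eta\in(0,\frac12]$ there is a constant $C_0$ with the following property. Under* A4, *there is a random $C^\infty$ function satisfying* A1–A3 *such that, for any algorithm, with probability at least $0.99$, the Hessian at each of the first $\lfloor Q^{1-\eta}/n\rfloor$ trial points has more than $(1-\eta)n$ eigenvalues below $-\delta$. In particular,* (IN$_\eta$) *fails at all these points.*

*Proof.* Take $R=2$, $m=n$ and $I_\nu=\{1,\dots,n\}$. Put $b=56JT/\eta$, and let $g=\varphi-2$, where

$$\varphi(\theta)=\frac1{b-\sqrt{b^2-1}\,\cos\theta}$$

is a Poisson kernel. It has mean one and satisfies $1/(2b)\le\varphi\le2b$. Differentiation gives

$$(\varphi')^2=\varphi^2(2b\varphi-\varphi^2-1),\qquad\varphi''=\varphi(3b\varphi-2\varphi^2-1).$$

These identities imply $|\varphi'|\le4b^2$, $|\varphi''|\le30b^3$ and $|\varphi'''|\le148b^4$, so we may take $\gamma=6b^2$. If $\varphi\le b/4$, then $3b\varphi-2\varphi^2\ge\frac52b\varphi\ge\frac54$. Hence

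$$\varphi(\theta)\le b/4\quad\Longrightarrow\quad g''(\theta)\ge\frac1{8b}.\tag{5.13}$$

At independent uniform phases, the variables $\varphi/(2b)$ lie in $[0,1]$ and have mean $1/(2b)$. The multiplicative Chernoff bound gives $q\le\exp(-n/(6b))$. For large $C_0$, Assumption A4 and $J\le\log Q$ therefore ensure that $q\le Q^{-3}$ and $JT\le\eta n/2$.

Let $x$ be unfinished. If $a_\nu>0$, then (5.5) shows that the average of $\varphi(\theta_{\nu i})$ is less than $7$. So fewer than $28n/b$ coordinates have $\varphi(\theta_{\nu i})>b/4$. There are at most $JT$ such nodes, and together they exclude fewer than $28JTn/b=\eta n/2$ coordinates. For every remaining coordinate, (5.13) gives

$$D_{ii}\le-\frac1{8b}\sum_\nu a_\nu\le-\frac1{8b}.$$

The vectors in $\ker Z$ supported on the remaining coordinates form a subspace of dimension greater than $(1-\eta/2)n-JT\ge(1-\eta)n$. On this subspace, $v^T\nabla^2F(x)v\le-\|v\|^2/(8b)$. By the Courant–Fischer theorem, more than $(1-\eta)n$ eigenvalues of $\nabla^2F(x)$ are at most $-1/(8b)$. Lemma 5.3 with $\kappa=9b$ completes the proof. ■

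Some lower bound on $L/\delta$ is necessary in this theorem. For $\delta\le L$, condition (TR) with tolerance $\delta/2$ forces at least $n\delta/(4L)$ eigenvalues to be at least $-\delta$. Thus, when $\delta\le L\le\delta/(4\eta)$, Theorem 4.1 gives (IN$_\eta$) with no dependence on $M$.

The following example compares the bounds in two regimes. Conditions (TR$_\eta$) and (IN$_\eta$) become weaker as $\eta$ decreases, so for a fixed condition the loss in the exponent can be made arbitrarily small.

**EXAMPLE 5.7.** *Fix $\eta$. Let $B=L=M=\epsilon=1$ and $n=\lceil\log^3(1/\delta)\rceil$, and let $\delta\to0$. Then* (TR), *together with the gradient condition, costs $O(\delta^{-1}\log^3(1/\delta))$ expected evaluations. By Proposition 3.2 and Theorems 5.4 and 5.6, the optimal worst-case expected cost of each of* (PS), (TR$_\eta$), (IN$_\eta$) *and* (SO) *is $\delta^{-3+o(1)}$.*

*Now let $B=\delta=\epsilon=1$, $n=\lceil\log^3M\rceil$ and $L=\log^7M$, and let $M\to\infty$. Then* (TR) *costs $O(\log^{17}M)$ expected evaluations, while each of the other four conditions costs $M^{2+o(1)}$.*

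## 6. Concluding Remarks

The trace condition was obtained in [1] as a consequence of the pseudo-second order condition, but the two can have very different costs. We have shown the following.

- Under A1 and A2, a random two-point poll meets the trace condition at an approximately stationary point, with a cost bound that does not involve the Lipschitz constant of the Hessian (Theorem 4.1).
- Under A1–A4, the pseudo-second order condition requires $Q^{1-\eta}/n$ evaluations in the worst case. Complete polling attains it in $O(nQ)$. When $n=Q^{o(1)}$, no SEARCH strategy, randomization or derivative information can improve the exponent (Proposition 3.2 and Theorem 5.4).
- Under the same assumptions, the same lower bound applies to any fixed discount of the positive eigenvalues, and to monotone weightings that favor the smaller eigenvalues by a fixed margin (Theorem 5.4 and Corollary 5.5).
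- It also applies to finding a point at which any fixed fraction of the eigenvalues is approximately nonnegative (Theorem 5.6).

We have not determined whether the loss $Q^\eta$ can be removed in polylogarithmic dimension, what the exact dependence on $n$ is, or whether the order $\delta^{-1}$ in Theorem 4.1 is optimal.
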